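# Three Policies That No Dataset Covers: Coverability in Linear Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) is useful largely because one dataset can serve many target policies. Assuming only linear realizability, Amortila, Huang, Krishnamurthy and Jiang (2026) bound the error of LSTDQ by the *feature-dynamics coverage* $C^\pi_\phi(\mu)$ of the data distribution $\mu$. This parameter reduces to the usual ones for tabular, aggregated and Bellman-complete features. In each of those cases, any $m$ policies can be covered at once in dimension $d$:

$$\inf_\mu\ \max_{j\le m}\ C^{\pi_j}_\phi(\mu)\le \min\{m,d\}.$$

We show that for general features this fails exponentially, already for **three policies**. With horizon $H=1/(1-\gamma)$, we construct an MDP with $O(d)$ states in which every $\mu$ leaves one of three fixed policies with coverage at least $\frac14(H/20)^{(d-2)/3}$. This holds even if $\mu$ is chosen with full knowledge of the MDP. We also prove an upper bound of $(mH)^{O(d)}$ for every instance, so the worst case is $H^{\Theta(d)}$. In layered problems we determine the growth per layer up to a constant factor. The obstruction extends to other methods built on second moments. Unrestricted estimators avoid it, but must pay a factor of $m$.

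## 1 Introduction

A coverage parameter measures how well a dataset supports the evaluation of a policy. Datasets are usually reused: policy iteration, policy selection and benchmarking all evaluate several policies on the same data. Their analyses therefore assume that coverage is bounded over a class $\Pi$. Whether any dataset can meet that assumption is measured by *coverability* (Xie et al., 2023), the coverage of $\Pi$ under the best data distribution.

For linear OPE under realizability alone, Amortila et al. (2026) introduced the feature-dynamics coverage $C^\pi_\phi$. They proved that for large $n$, with probability $1-\delta$, LSTDQ satisfies

$$|\widehat J(\pi)-J(\pi)|\lesssim \frac{V_{\max}}{1-\gamma}\sqrt{\frac{C^\pi_\phi(\mu)\log(1/\delta)}{n}}+o(n^{-1/2}).\tag{1}$$

They also showed that $C^\pi_\phi$ unifies $\chi^2$ concentrability, aggregated concentrability, and linear coverage under Bellman completeness.

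How far can (1) be improved by choosing the data well? For one target policy, coverage arbitrarily close to $1$ or below is always available. For $m$ targets, each of the three unified notions can be brought down to $\min\{m,d\}$. One might expect the same of $C^\pi_\phi$, since pooling three on-policy datasets gives density ratios of at most $3$.

In this paper we show that neither pooling nor any other choice of data achieves this.

1. **Three policies can require exponential coverage.** There is an MDP with three policies whose coverability is $H^{\Omega(d)}$ (Theorem 1). The actual error of LSTDQ is correspondingly large on every dataset (Corollary 1).
2. **This is the worst possible behavior.** Coverability is always at most $(mH)^{O(d)}$ (Theorem 2). In layered problems with $k$ features per layer and about $k\ln k$ policies, its worst-case growth per layer is $\Theta(\gamma^2k)$ (Theorem 3).
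3. **Regularization does not remove the obstruction.** Under every data distribution, ranking three realizable policies from second moments can require exponential precision (Theorem 4).
4. **Other estimators pay a factor of $m$.** Policy-dependent instruments reduce the coverage to $m$. No algorithm avoids a linear dependence on $m$, for $m$ up to $e^{\Omega(d)}$ (Theorem 5).

## 2 Preliminaries

**Markov decision process.** We consider a finite MDP $(\mathcal S,\mathcal A,P,R,\gamma,\mu_0)$ with $\gamma\in(0,1)$. Rewards lie in $[-1,1]$, as in Perdomo et al. (2023), and Section 5.1 gives a version of our example with rewards in $[0,1]$. A policy $\pi$ has action-value function $Q^\pi$, return $J(\pi)$ and normalized discounted occupancy $\mu^\pi$. We write $\mu^\pi_\nu$ for the occupancy when the first state-action pair is drawn from $\nu$.

**Linear OPE.** A feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ is given, and we restrict to the span of its values. A policy is *realizable* if $Q^\pi$ is linear in $\phi$. Data consist of tuples $(s,a,r,s')$ with $(s,a)\sim\mu$. We call $\mu$ a *design*. Put

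$$\phi(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}[\phi(s,a)],\qquad \phi'_\pi(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}[\phi(s',\pi)],\qquad \phi^\pi_0=\mathbb E_{s\sim\mu_0}[\phi(s,\pi)].$$

**Notation.** We write $H=1/(1-\gamma)$, $[m]=\{1,\dots,m\}$ and $\|v\|_M^2=v^\top Mv$. The standard basis vectors are $\mathbf e_i$. We let $\nu_G$ denote a G-optimal design (Lemma 2).

### 2.1 LSTDQ and its coverage

The relevant moments are

$$\Sigma(\mu)=\mathbb E_\mu[\phi\phi^\top],\qquad \Sigma^\pi_{\rm cr}(\mu)=\mathbb E_\mu[\phi\,(\phi'_\pi)^\top],\qquad A^\pi(\mu)=\Sigma-\gamma\Sigma^\pi_{\rm cr},\qquad b=\mathbb E_\mu[\phi r].$$

LSTDQ outputs $\widehat J(\pi)=(\phi_0^\pi)^\top\widehat A^{-1}\widehat b$, where the empirical moments use $\phi(s',\pi)$ as the next feature. Let $B^\pi=(\Sigma^\pi_{\rm cr})^\top\Sigma^{-1}$ be the least-squares model of the next feature (Parr et al., 2008). The feature-dynamics coverage is

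$$C^\pi_\phi(\mu)=(1-\gamma)^2\big\|(A^\pi)^{-\top}\phi_0^\pi\big\|^2_{\Sigma}=\big\|(1-\gamma)(I-\gamma B^\pi)^{-1}\phi_0^\pi\big\|^2_{\Sigma^{-1}}.\tag{2}$$

We set it to $+\infty$ when $\Sigma$ or $A^\pi$ is singular. It does not involve the rewards, and invertible linear maps of the features leave it unchanged.

**Definition 1 (Feature-dynamics coverability).** For a set $\Pi$ of $m$ policies,

$$C^\star_\phi(\Pi)=\inf_{\mu\in\Delta(\mathcal S\times\mathcal A)}\ \max_{\pi\in\Pi}\ C^\pi_\phi(\mu).$$

The design may depend on the MDP and on $\Pi$. It need not be the occupancy of any policy.

## 3 Related Works

**Lower bounds for a particular distribution.** Off-policy TD fixed points can be arbitrarily bad (Kolter, 2011). Under realizability, neither a well-conditioned covariance (Wang et al., 2021; Amortila et al., 2020) nor bounded concentrability (Foster et al., 2022) suffices for OPE. Jia et al. (2024) separate aggregated from ordinary concentrability exponentially. Zhao and Qin (2026) give instances with density ratio $4$ and unbounded $C^\pi_\phi$. Perdomo et al. (2023) show that moment-based estimators fail when $A^\pi$ is singular. In all of these results the bad distribution is part of the instance. Our lower bound holds for every distribution, and $A^\pi$ is invertible whenever $\Sigma$ is.

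**Lower bounds for every distribution.** The closest work is Zanette (2021). He proves $H^{\Omega(d)}$ lower bounds against all algorithms when the design is fixed before the instance and its target policy are chosen. The hardness comes from hiding the relevant direction among exponentially many candidates. Here the designer knows the MDP and all three targets. In that setting an exponential bound against all algorithms is impossible (Section 5.4), and our exponential bounds concern LSTDQ and its moments.

We borrow Zanette's device of making the next feature linear in the current one except at one extreme direction. Compounding extrapolation error across levels appears in Wang et al. (2021) and Weisz et al. (2021). The new step is a conservation law for leverage scores, which prevents any design from cancelling that error. Theorem 5 adapts the nearly orthogonal features of Weisz et al. (2021).

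**Design and weighting.** Lattimore et al. (2020) use rollouts from a G-optimal design. The stability of TD under on-policy or occupancy weighting is classical (Tsitsiklis and Van Roy, 1997; Sutton et al., 2016; see also van der Laan and Kallus, 2025), and Lemma 1 is a form of it. Dragazis et al. (2026) build shared designs for several policies in linear bandits and raise the extension to MDPs. Li and Jiang (2026) study finite-horizon analogues of $C^\pi_\phi$ for a given behavior policy. To our knowledge, $C^\star_\phi$ has not been studied before.

## 4 Coverability of LSTDQ

Proofs for this section are in Appendix A.

**Special cases.** With a single target, the Kiefer–Wolfowitz bound from linear regression survives with no loss in the horizon.

**Proposition 1 (One policy).** *If $\Sigma(\nu)$ is invertible, then $C^\pi_\phi(\mu^\pi_\nu)\le\|\phi_0^\pi\|^2_{\Sigma(\nu)^{-1}}$. Consequently $C^\star_\phi(\{\pi\})\le1$, and the design $\mu^\pi_{\nu_G}$ has coverage at most $d$ for all initial distributions at once.*

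Several targets cause no difficulty in the settings that $C^\pi_\phi$ unifies. One-hot features include the tabular case and state abstractions.

**Proposition 2 (Structured features).** *Suppose $\phi$ is one-hot, or its span is closed under the Bellman operator of every $\pi\in\Pi$. Then $C^\star_\phi(\Pi)\le\min\{m,d\}$.*

**Extending to general features.** Our main results show what happens when both restrictions are dropped.

**Theorem 1 (Coverability lower bound).** *Let $m\ge3$, let $d$ be even, and let $\gamma\ge1/2$. There is a deterministic MDP with $md/2+2$ states, nonnegative $d$-dimensional features of norm at most $1$, and policies $\pi_1,\dots,\pi_m$ such that every design $\mu$ satisfies*

$$\max_j C^{\pi_j}_\phi(\mu)\ \ge\ C_0:=2^{-d}\,(\kappa_mH)^{(1-2/m)(d-2)},\qquad \kappa_m=\sec\frac{\pi}{2m-2}-1\ge\frac1{m^2}.$$

*For $m=3$, this gives $C_0\ge\frac14(H/20)^{(d-2)/3}$. Moreover, every $B^{\pi_j}$ has spectral radius less than $1$ whenever $\Sigma(\mu)$ is invertible.*

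**Theorem 2 (Coverability upper bound).** *For every MDP, feature map and set of $m$ policies, there is a design $\mu$ such that, for all initial distributions,*

$$\max_jC^{\pi_j}_\phi(\mu)\le 2d^2H^{-2}(20m^2H)^{2d}.$$

**Tightness.** For $m\ge3$, $H\ge\max\{m,400\}$ and even $d\ge6$, the two theorems give

$$\sup_{\text{instances}}\ \log C^\star_\phi(\Pi)=\Theta(d\log H).$$

For fixed $m$ and $d$, the exponent of $H$ lies between $(1-2/m)(d-2)$ and $2d-2$. The effect is large at moderate sizes: with $\gamma=0.99$ and $d=50$, three policies can have coverability above $10^{10}$.

A sharper analysis of LSTDQ cannot avoid this, because the estimator itself is inaccurate.

**Corollary 1 (LSTDQ on any dataset).** *In the MDP of Theorem 1, let the rewards be independent uniform signs, so that every policy is realizable. Fix any $n$ state-action pairs with invertible $\widehat\Sigma$. For some $j$, with probability at least $3/16$,*

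$$|\widehat J(\pi_j)-J(\pi_j)|\ge\frac H2\sqrt{C_0/n}.$$

## 5 Understanding the Lower Bound

Proofs for this section are in Appendix B.

**Warm-up: one regression.** Take unit vectors $u_1,u_2,u_3\in\mathbb R^2$ at angles $0^\circ,45^\circ,90^\circ$, and let $\kappa=\sqrt2-1$. The function

$$t_j(i)=(1+\kappa)\,u_i^\top u_j-\kappa\,\mathbf 1\{i=j\}$$

takes values in $[0,1]$ and equals $1$ at $i=j$. Regress it on $u_i$ with weights $\mu_i$. The fitted value at $u_j$ is $1+\kappa(1-\tau_j)$, where $\tau_j=\mu_ju_j^\top\Sigma^{-1}u_j$ is the *leverage score* of point $j$.

Leverage scores lie in $[0,1]$ and sum to the dimension, which is $2$. So none of the three fits undershoots, and the overshoots sum to $\kappa$ for all weights. A design only decides how this total is divided. We now make the overshoot a transition probability, magnify it by $H$ with a self-loop, and repeat.

### 5.1 General Construction

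Fix unit vectors $u_1,\dots,u_m$ spanning $\mathbb R^k$. Assume $g_{ij}:=u_i^\top u_j\in[0,\alpha]$ for $i\ne j$, where $0<\alpha<1$. Put $\kappa=1/\alpha-1$, and fix $p\in(0,1]$ and a number of levels $L$.

The action set is $\mathcal X=([L]\times[m])\cup\{\bot\}$. The states are $\mathcal X$ and an initial state $s_0$. In any state, action $x$ leads to state $x$. Features depend only on the action:

$$\phi(l,i)=v_{l,i}:=\mathbf e_l\otimes u_i\in\mathbb R^{kL},\qquad\phi(\bot)=0.$$

We interpret $(L+1,j)$ as $\bot$, so $v_{L+1,j}=0$. Policy $\pi_j$ plays $(1,j)$ in $s_0$ and $\bot$ in $\bot$. Elsewhere its action probabilities are as follows.

| State | Action $(l,j)$ | Action $(l+1,j)$ | Action $\bot$ |
|---|---|---|---|
| $(l,j)$ | $1-p$ | $p$ | $0$ |
| $(l,i)$, $i\ne j$ | $g_{ij}(1-p)$ | $g_{ij}(p+\kappa)$ | $1-g_{ij}/\alpha$ |

The second row concerns states that $\pi_j$ never visits. They affect its evaluation only because the other policies need data there. Only the action marginal of a design matters, and we denote it by $\mu$ as well.

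**Proposition 3.** *Suppose $\Sigma(\mu)$ is invertible. Let $\Sigma_l=\sum_i\mu(l,i)u_iu_i^\top$ and $\tau_{l,j}=\mu(l,j)\,u_j^\top\Sigma_l^{-1}u_j$. Then*

$$B^{\pi_j}v_{l,j}=(1-p)\,v_{l,j}+\big(p+\kappa(1-\tau_{l,j})\big)\,v_{l+1,j},\tag{3}$$

*and all eigenvalues of $B^{\pi_j}$ lie in $\{0,1-p\}$. With $h=\gamma/(1-\gamma)$,*

$$\max_jC^{\pi_j}_\phi(\mu)\ge\frac{G^{2(L-1)}}{(1+hp)^2},\qquad G:=\frac{hp}{1+hp}\Big(1+\frac\kappa p\Big)^{1-k/m}.\tag{4}$$

The true process advances one level with probability $p$. The feature dynamics add the spurious mass $\kappa(1-\tau_{l,j})$, which dominates when $p\approx1/H$. Theorem 1 takes $k=2$ and $p=1/h$.

**Binary features with a bias term.** Take the four vectors $(\mathbf e_a,\mathbf e_b)/\sqrt2$ with $a,b\in\{1,2\}$, so that $k=3$ and $\kappa=1$. This is tile coding with two tilings, whereas one tiling is a state abstraction.

Append the indicator of $\bot$ as a feature, so that $d=3L+1$ and constant functions are linear. This adds to (3) only a multiple of the new basis vector, which $B^{\pi_j}$ fixes. The proof of (4) is therefore unchanged, and $p=1/h$ gives

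$$C^\star_\phi(\Pi)\ge\tfrac14(H/16)^{(d-4)/6}$$

for four policies. With Bernoulli$(1/2)$ rewards every $Q^\pi$ is constant. Corollary 1 then holds with this value of $C_0$ and half the error.

**Deterministic policies.** The randomness can be moved into the environment. Let the next state be a tuple containing one sampled action from each of the $m$ policies, and let action $j$ execute the $j$-th entry. The population moments are unchanged. Hence (4) also holds for $m$ constant policies in an MDP with $m$ actions.

### 5.2 The Sharp Rate in Layered Problems

Call an instance *$(k,L)$-layered* if it satisfies three conditions:

- The state-action pairs split into $L$ layers and a terminal set with zero features.
- Every policy in $\Pi$ starts in layer $1$, and moves from layer $l$ to layer $l+1$ or to the terminal set.
- The features of different layers span orthogonal subspaces, each of dimension at most $k$.

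This is the usual finite-horizon model, written in discounted form.

**Theorem 3 (Layered problems).** *Let $r=\min\{m,k\}$. Every $(k,L)$-layered instance satisfies*

$$C^\star_\phi(\Pi)\le(1-\gamma)^2L^2r\,\max\{1,\gamma^2r\}^{L-1}.$$

*If $k$ is the square of an odd prime and $m=\lceil k\ln k\rceil$, then some $(k,L)$-layered instance satisfies*

$$C^\star_\phi(\Pi)\ge(1-\gamma)^2(\gamma^2k/11)^{L-1}.$$

The factor $k$ per layer is what a G-optimal design gives with no knowledge of the dynamics (cf. Weisz et al., 2021). In the worst case, knowing the dynamics and the targets improves this factor by at most a constant. The lower bound also shows that for every fixed $\gamma>0$, a constant number of policies can have coverability $2^{\Omega(d)}$.

### 5.3 Other Estimators Built on the Same Moments

Ridge-regularized LSTDQ, norm-constrained LSTDQ and linear fitted Q-evaluation all see the data through second moments. Such methods can trade variance for bias, which Corollary 1 does not address. The next result does.

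**Theorem 4 (Second moments).** *Let $d\ge3$ be odd and $H\ge2d$. There are state and action spaces, $d$-dimensional features of norm at most $1$, and three policies with the following property. For every design $\mu$, there are an index $j$ and MDPs $M_+,M_-$ such that:*

1. *All three policies are realizable in both MDPs.*
2. *In $M_\pm$, we have $J(\pi_j)=\pm\gamma/e$, and the other two returns are $0$.*
3. *Under $\mu$, all second moments of $\big(\phi(s,a),r,\phi(s',\pi_1),\phi(s',\pi_2),\phi(s',\pi_3)\big)$ agree in the two MDPs, except for the block $\Sigma^{\pi_j}_{\rm cr}$ and its transpose. That block differs in Frobenius norm by at most*

$$\delta_0=\Big(1+\frac H{4d}\Big)^{-(d-3)/6}.$$

Thus $\pi_j$ is the best of the three policies in one MDP and the worst in the other. A method that must tolerate errors of size $\delta_0$ in these moments can be given the same input in both. It then errs by more than $1/4$ in one of them.

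### 5.4 Arbitrary Estimators

The exponential cost comes from using the same instrument $\phi$ for every policy. Let $\mu_j$ be a design from Proposition 1 with $C^{\pi_j}_\phi(\mu_j)\le1+\varepsilon$, and let $\mu=\frac1m\sum_j\mu_j$. A designer who knows the MDP can supply the instruments $Z_j=(\mu_j/\mu)\phi$. They satisfy

$$\mathbb E_\mu[Z_j(\phi-\gamma\phi'_{\pi_j})^\top]=A^{\pi_j}(\mu_j),\qquad \mathbb E_\mu[Z_jZ_j^\top]\preceq m\,\Sigma(\mu_j).$$

Substituting these for $A^\pi$ and $\Sigma$ in the first expression of (2) gives at most $(1+\varepsilon)m$. So a change of instrument can improve on the best design for LSTDQ by a factor of $H^{\Omega(d)}$.

This recovers the $m$ in $\min\{m,d\}$. No algorithm recovers the $d$, even with adaptive sampling.

**Theorem 5 (All algorithms).** *Let $\gamma\ge1/2$, $d\ge9$, $m\le e^{(d-8)/256}$ and $0<\varepsilon\le H/18$. There are known features of dimension at most $d$, known policies $\pi_1,\dots,\pi_m$, and $m+1$ MDPs in each of which all the policies are realizable, such that the following holds. Suppose an algorithm makes $n$ adaptive queries to a generative model and, in each MDP, estimates all $m$ returns within $\varepsilon$ with probability at least $2/3$. Then*

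$$n\ge\frac{mH^3}{365\,\varepsilon^2}.$$

Separate Monte Carlo rollouts for each policy match this bound up to logarithmic factors.

## 6 Conclusion and Discussion

Feature-dynamics coverage behaves like the notions it unifies when there is one target policy. With three targets, its best achievable value can be $H^{\Theta(d)}$, although each of those notions is at most $3$. An assumption that $C^\pi_\phi$ is small over a policy class therefore restricts the features and the dynamics, since there may be no dataset that satisfies it.

Two questions remain open. The first is the case of two policies: our construction needs $m>k\ge2$, and we do not know whether two policies always have polynomial coverability. The second is the constant in the exponent of $H$. Our examples also rely on exact algebraic structure, and we make no claim about randomly perturbed instances.

# Appendix

## A Proofs of Section 4

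**Lemma 1.** *For $\mu=\mu^\pi_\nu$ and every $\theta\in\mathbb R^d$,*

$$\theta^\top A^\pi(\mu)\theta\ge\frac{1-\gamma}2\Big(\|\theta\|^2_{\Sigma(\mu)}+\|\theta\|^2_{\Sigma(\nu)}\Big).$$

**Proof.** Let $f=\phi^\top\theta$, and let $f'$ be its value at the next state-action pair under $\pi$. The flow equation for $\mu$ gives $\gamma\,\mathbb E_\mu[f'^2]=\mathbb E_\mu[f^2]-(1-\gamma)\mathbb E_\nu[f^2]$. Substitute this into

$$\theta^\top A^\pi\theta=\mathbb E_\mu[f^2-\gamma ff']\ge\mathbb E_\mu\big[f^2-\tfrac\gamma2(f^2+f'^2)\big].\qquad\square$$

### A.1 Proof of Proposition 1

Let $\mu=\mu^\pi_\nu$. The matrix $\Sigma(\mu)\succeq(1-\gamma)\Sigma(\nu)$ is invertible, and so is $A^\pi(\mu)$ by Lemma 1. Put $\theta=(1-\gamma)(A^\pi)^{-\top}\phi_0^\pi$. Then $C^\pi_\phi(\mu)=\|\theta\|^2_{\Sigma(\mu)}$ and $\theta^\top A^\pi\theta=(1-\gamma)\theta^\top\phi^\pi_0$. Lemma 1 gives

$$C^\pi_\phi(\mu)\le2\theta^\top\phi_0^\pi-\|\theta\|^2_{\Sigma(\nu)}\le\|\phi_0^\pi\|^2_{\Sigma(\nu)^{-1}}.$$

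For $\nu=\nu_G$, the right side is at most $d$ by convexity.

Next, for distributions with $\nu\ge c\lambda$ and $\Sigma(\nu)$ invertible, Jensen's inequality gives $(\theta^\top\mathbb E_\lambda\phi)^2\le c^{-1}\|\theta\|^2_{\Sigma(\nu)}$ for all $\theta$. Equivalently,

$$\|\mathbb E_\lambda\phi\|^2_{\Sigma(\nu)^{-1}}\le1/c.\tag{5}$$

Take $\lambda$ to be the initial state-action distribution and $\nu=(1-\varepsilon)\lambda+\varepsilon\nu_G$. Letting $\varepsilon\to0$ gives $C^\star_\phi(\{\pi\})\le1$. $\square$

### A.2 Proof of Proposition 2

Under Bellman completeness, $C^\pi_\phi(\mu)=\|\mathbb E_{\mu^\pi}\phi\|^2_{\Sigma(\mu)^{-1}}$ whenever $\Sigma(\mu)$ is invertible (Amortila et al., 2026, Proposition 5). The design $\nu_G$ gives at most $d$. By (5), the design $\frac{1-\varepsilon}m\sum_\pi\mu^\pi+\varepsilon\nu_G$ gives at most $m/(1-\varepsilon)$.

For one-hot features, choose one pair $x_i$ with $\phi(x_i)=\mathbf e_i$ for each $i$. Consider designs with support exactly $\{x_1,\dots,x_d\}$. The $i$-th column of $B^\pi$ is the probability vector $\phi'_\pi(x_i)$, whatever the weights are. Hence $o^\pi=(1-\gamma)(I-\gamma B^\pi)^{-1}\phi_0^\pi$ is a fixed probability vector, and

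$$C^\pi_\phi(\mu)=\sum_i(o_i^\pi)^2/\mu(x_i).$$

Uniform weights give at most $d$. The weights $\frac{1-\varepsilon}m\sum_\pi o_i^\pi+\frac\varepsilon d$ give at most $m/(1-\varepsilon)$. $\square$

### A.3 Proof of Theorem 1

We apply Proposition 3, which is proved in Appendix B.1. Take $k=2$, $L=d/2$ and $p=1/h$. Then $p\le1$ because $\gamma\ge1/2$. Let $u_i$ be the unit vector at angle $(i-1)x$, where $x=\pi/(2m-2)$. Then $\alpha=\cos x$, and $\kappa=\kappa_m\ge x^2/2\ge m^{-2}$.

Since $\kappa\le1$, we have $1+\kappa h\ge\kappa H$. Thus $G\ge\frac12(\kappa H)^{1-2/m}$, and (4) gives

$$\max_jC^{\pi_j}_\phi(\mu)\ge\tfrac14G^{d-2}\ge2^{-d}(\kappa H)^{(1-2/m)(d-2)}.$$

For $m=3$, this equals $\frac14(\kappa H/8)^{(d-2)/3}$, and $8/\kappa=8(\sqrt2+1)<20$. Designs with singular $\Sigma$ have infinite coverage. The spectral claim is part of Proposition 3. $\square$

### A.4 Proof of Theorem 2

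Normalize the features so that $\Sigma(\nu_G)=I$. Then $\phi$, $\phi'_\pi$ and $\phi^\pi_0$ all have norm at most $\sqrt d$. Let $\mu_j=\mu^{\pi_j}_{\nu_G}$. By Lemma 1, every singular value of $A^{\pi_j}(\mu_j)$ is at least $1/(2H)$.

**A random mixture has large determinants.** Draw $t$ uniformly from $[0,1]^m$ and put $\lambda_t=\frac1m\sum_jt_j\mu_j$, a measure of mass at most $1$. The matrix $A_j:=A^{\pi_j}(\lambda_t)$ is linear in $t$. With the other coordinates fixed, $\det A_j$ is a polynomial of degree $d$ in $t_j$. Its leading coefficient $m^{-d}\det A^{\pi_j}(\mu_j)$ has absolute value at least $(2mH)^{-d}$.

Lemma 3 with $\eta=1/(5m)$ gives

$$\Pr\big[\,|\det A_j|\le(10m^2H)^{-d}\,\big]\le\frac4{5m}.$$

By a union bound, some $t$ satisfies $|\det A_j|>(10m^2H)^{-d}$ for every $j$. Fix this $t$.

**From determinants to coverage.** Each matrix $\phi(\phi-\gamma\phi'_{\pi_j})^\top$ has nuclear norm at most $2d$, so $A_j$ does too. By the AM–GM inequality, the product of its $d-1$ largest singular values is at most $(2d/(d-1))^{d-1}\le e\,2^{d-1}$. The last bound also holds for the empty product when $d=1$. Hence

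$$\sigma_{\min}(A_j)\ge(2/e)(20m^2H)^{-d}.$$

Normalize $\lambda_t$ to a distribution $\mu$, which can only increase the singular values. We have $H^{-1}I\preceq\Sigma(\mu)\preceq dI$. By (2),

$$C^{\pi_j}_\phi(\mu)\le\frac{d^2}{H^2\sigma_{\min}(A_j)^2}\le2d^2H^{-2}(20m^2H)^{2d}.$$

The choice of $\mu$ did not use the initial distribution. $\square$

### A.5 Proof of Corollary 1

Every $Q^\pi$ is zero. Let $\widehat\mu$ be the empirical distribution of the $n$ pairs. Transitions are deterministic, so the empirical matrices are exactly $\Sigma(\widehat\mu)$ and $A^{\pi_j}(\widehat\mu)$. By Theorem 1, some $j$ has $C^{\pi_j}_\phi(\widehat\mu)\ge C_0$. For this $j$, the error is the Rademacher sum

$$S=\frac1n\sum_{i=1}^n(\phi_0^{\pi_j})^\top\widehat A^{-1}\phi(s_i,a_i)\,r_i.$$

It satisfies $\mathbb ES^2=H^2C^{\pi_j}_\phi(\widehat\mu)/n$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives $\Pr[S^2\ge\frac14\mathbb ES^2]\ge(3/4)^2/3=3/16$. $\square$

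## B Proofs of Section 5

### B.1 Proof of Proposition 3

**The feature dynamics.** The two rows of the policy table combine into

$$\phi'_{\pi_j}(l,i)=g_{ij}\big[(1-p)v_{l,j}+(p+\kappa)v_{l+1,j}\big]-\kappa\,\mathbf 1\{i=j\}\,v_{l+1,j}.\tag{6}$$

Since $\Sigma$ is block diagonal with blocks $\Sigma_l$,

$$B^{\pi_j}v_{l,j}=\sum_ic_i\,\phi'_{\pi_j}(l,i),\qquad c_i=\mu(l,i)\,u_i^\top\Sigma_l^{-1}u_j.$$

We have $c_j=\tau_{l,j}$ and $\sum_ic_ig_{ij}=u_j^\top\Sigma_l\Sigma_l^{-1}u_j=1$. This proves (3).

By (6), the range of $B^{\pi_j}$ lies in the span of $v_{1,j},\dots,v_{L,j}$. By (3), the map is triangular on that span with diagonal $1-p$. So its eigenvalues lie in $\{0,1-p\}$, and $A^{\pi_j}$ is invertible.

**The feature occupancy.** Solving the triangular system gives

$$(1-\gamma)(I-\gamma B^{\pi_j})^{-1}v_{1,j}=\sum_lo_{l,j}v_{l,j},$$

where $o_{1,j}=1/(1+hp)$, $o_{l+1,j}=a_{l,j}\,o_{l,j}$, and

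$$a_{l,j}=\frac{h\,\big(p+\kappa(1-\tau_{l,j})\big)}{1+hp}.\tag{7}$$

The vectors $v_{1,j},\dots,v_{L,j}$ are orthonormal and $\Sigma\preceq I$. Hence $C^{\pi_j}_\phi(\mu)\ge o_{L,j}^2$.

**The conservation law.** Since $\Sigma_l\succeq\mu(l,j)u_ju_j^\top$, we have $\tau_{l,j}\in[0,1]$. Also $\sum_j\tau_{l,j}=\operatorname{tr}(\Sigma_l^{-1}\Sigma_l)=k$. Apply the inequality $1+qz\ge(1+z)^q$ with $q=1-\tau_{l,j}$ and $z=\kappa/p$. This gives, at every level,

$$\prod_{j=1}^ma_{l,j}\ge\Big(\frac{hp}{1+hp}\Big)^m\Big(1+\frac\kappa p\Big)^{m-k}=G^m.$$

Multiplying over $l<L$ shows that some $j$ satisfies

$$\prod_{l<L}a_{l,j}\ge G^{L-1}.\tag{8}$$

For this $j$, we have $o_{L,j}\ge G^{L-1}/(1+hp)$, which proves (4). $\square$

### B.2 Proof of Theorem 3

**Upper bound.** For a vector $\psi$ in the span of layer $l$, let $N_l(\psi)$ be the least $\|c\|_1$ over representations $\psi=\sum_xc_x\phi(x)$ by pairs in that layer.

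Give each layer mass $1/L$. Let $\nu_l$ be the conditional design on layer $l$, and let $S_l$ be its covariance on the span of that layer. The vectors $\psi_{j,l}=(B^{\pi_j})^{l-1}\phi_0^{\pi_j}$ satisfy

$$\psi_{j,l+1}=\mathbb E_{\nu_l}\big[\phi'_{\pi_j}\,\phi^\top S_l^{-1}\psi_{j,l}\big].$$

So $\psi_{j,l}$ depends only on $\nu_1,\dots,\nu_{l-1}$, and we may choose the designs in order.

Fix $\varepsilon\in(0,1)$. We claim that some $\nu_l$ satisfies

$$\|\psi_{j,l}\|^2_{S_l^{-1}}\le\frac r{1-\varepsilon}\,N_l(\psi_{j,l})^2\quad\text{for all }j.\tag{9}$$

If $r=k$, the G-optimal design of the layer works by the triangle inequality.

If $r=m$, follow Elfving (1952). For each nonzero $\psi_{j,l}$, take an optimal representation $c$ and put $\lambda_j=|c|/\|c\|_1$. For zero vectors, choose $\lambda_j$ arbitrarily. Cauchy–Schwarz gives $(\theta^\top\psi_{j,l})^2\le N_l(\psi_{j,l})^2\,\mathbb E_{\lambda_j}[(\theta^\top\phi)^2]$. Mix the $\lambda_j$ with weights $(1-\varepsilon)/m$ and the G-optimal design with weight $\varepsilon$. This proves (9).

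We have $N_1(\psi_{j,1})\le1$, and $N_{l+1}(\phi'_{\pi_j}(x))\le1$ for $x$ in layer $l$. Therefore

$$N_{l+1}(\psi_{j,l+1})\le\mathbb E_{\nu_l}\big|\phi^\top S_l^{-1}\psi_{j,l}\big|\le\|\psi_{j,l}\|_{S_l^{-1}}.$$

By induction, $\|\psi_{j,l}\|^2_{S_l^{-1}}\le(r/(1-\varepsilon))^l$. Substitute this into

$$C^{\pi_j}_\phi(\mu)=(1-\gamma)^2L\sum_{l=1}^L\gamma^{2(l-1)}\|\psi_{j,l}\|^2_{S_l^{-1}}$$

and let $\varepsilon\to0$.

**Lower bound.** Write $k=q^2$. Since $2\ln q\le q$, we have $m\le q^3$. Choose $m$ distinct polynomials of degree at most $2$ over $\mathbb F_q$. Let $u_i$ be the indicator of the graph of the $i$-th polynomial, divided by $\sqrt q$.

Two graphs share at most two points, so we may take $\alpha=2/q$. The vectors span a space of some dimension $k'\le k$. With $p=1$, the construction of Section 5.1 is layered, $1+hp=H$, and

$$G^2=\gamma^2(k/4)^{1-k'/m}\ge\gamma^2(k/4)^{1-1/\ln k}\ge\frac{\gamma^2k}{4e}\ge\frac{\gamma^2k}{11}.$$

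Now apply (4). $\square$

### B.3 Giving Each Policy Its Own Reward

Theorems 4 and 5 require all target policies to be realizable in the same MDP. The following modification lets us set their value functions separately.

Start with an MDP in which action $x\in\mathcal X$ leads to state $x$, and features depend only on the action. Write $(P_jf)(x)=\sum_{x'}\pi_j(x'|x)f(x')$. Given functions $y_j:\mathcal X\to[-1,1]$, add the states $\xi\in\{\pm1\}^m$ and two actions $+$ and $-$.

- Action $x\in\mathcal X$ has reward $0$. With probability $\gamma$ it leads to state $x$. Otherwise it leads to a state $\xi$ whose coordinates are independent with means $y_j(x)$.
- Action $\pm$ has reward $\pm1$ and leads to the state $\pm(1,\dots,1)$. Its feature is $\pm\mathbf e_*$, where $\mathbf e_*$ is one new coordinate.
- In state $\xi$, policy $\pi_j$ plays the sign $\xi_j$.

Then $Q^{\pi_j}(\cdot,\pm)=\pm H$, which is linear in the new coordinate. On $\mathcal X$, the Bellman equation reads

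$$Q^{\pi_j}=\gamma\,y_j+\gamma^2P_jQ^{\pi_j}.\tag{10}$$

Thus $\pi_j$ is realizable whenever the unique solution of (10) is linear in the original features. In particular, $y_j=0$ makes $\pi_j$ realizable with value $0$ on $\mathcal X$.

### B.4 Proof of Theorem 4

Apply Appendix B.3 to the construction of Section 5.1, using the three vectors of the warm-up and $L=(d-1)/2$. Set

$$\beta=\gamma^2,\qquad\bar h=\frac\beta{1-\beta},\qquad p=\frac L{\bar h}.$$

Since $H\ge2d\ge6$, we have $\gamma\ge5/6$ and $\bar h\ge H/3$. It follows that $p\le1$ and $\kappa\bar h/L\ge H/(4d)$. Assume for now that $\mu$ has full support.

**Choosing the policy.** Define $a_{l,j}$ by (7) with $\bar h$ in place of $h$, and choose $j$ as in (8). Put $\Delta_1=1$ and $\Delta_{l+1}=\Delta_l/a_{l,j}$. Every $a_{l,j}$ is at least $L/(L+1)$. Together with (8), this gives

$$0<\Delta_l\le e,\qquad\Delta_L\le e\,(1+\kappa\bar h/L)^{-(L-1)/3}\le e\,\delta_0.$$

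**A linear function with a hidden residual.** Let $w_l(i)=\mu(l,j)\,u_i^\top\Sigma_l^{-1}u_j$. This is the least-squares fit of $\mathbf 1\{i=j\}$ on level $l$. Define $f(\bot)=0$ and $f(L,i)=g_{ij}\Delta_L$. For $l<L$, define

$$f(l,i)=\beta g_{ij}\big[(1-p)\Delta_l+(p+\kappa)\Delta_{l+1}\big]-\beta\kappa\Delta_{l+1}w_l(i).$$

This function is linear in the features. Since $w_l(j)=\tau_{l,j}$, the recursion for $\Delta_l$ gives $f(l,j)=\Delta_l$. By (6), the residual $D=f-\beta P_jf$ vanishes at $\bot$ and satisfies

$$D(l,i)=\beta\kappa\Delta_{l+1}\big(\mathbf 1\{i=j\}-w_l(i)\big)\quad(l<L),\qquad D(L,i)=g_{ij}\big(1-\beta(1-p)\big)\Delta_L.$$

On every level $l<L$, it is a least-squares residual and hence orthogonal to the features. Only the last level contributes to its correlation with $\phi$, so

$$\Big\|\sum_{x\in\mathcal X}\mu(x)\phi(x)D(x)\Big\|_2\le\Delta_L.\tag{11}$$

**The residual is bounded.** Fix $l<L$ and let $\epsilon_i=\mathbf 1\{i=j\}-w_l(i)$. Up to scale, the only linear relation $\sum_i\zeta_iu_i=0$ is $\zeta=(1,-\sqrt2,1)$. Orthogonality makes $\mu(l,i)\epsilon_i$ proportional to $\zeta_i$, so the three numbers $\zeta_i\epsilon_i$ have a common sign. They sum to $\zeta_j$, because $w_l$ is linear. Hence $|\epsilon_i|\le|\zeta_j/\zeta_i|\le\sqrt2$. Since $\sqrt2\kappa<1$ and $\Delta_l\le e$, we get $|D|\le e$ everywhere.

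**The two MDPs.** In $M_\pm$, set $y_j=\pm D/e$ and $y_i=0$ for $i\ne j$. By (10), $Q^{\pi_j}=\pm(\gamma/e)f$ on $\mathcal X$. Since $f(1,j)=1$, this proves claims 1 and 2.

The two data distributions differ only in the law of $\xi_j$ after an action in $\mathcal X$. On such transitions, $r=0$ and $\phi(s',\pi_i)=\xi_i\mathbf e_*$. Moreover, $\xi_j^2=1$ and $\mathbb E[\xi_i\xi_j]=0$ for $i\ne j$. So the only second moment that changes is $\Sigma^{\pi_j}_{\rm cr}$, and it changes by

$$\frac{2(1-\gamma)}e\sum_{x\in\mathcal X}\mu(x)\phi(x)D(x)\,\mathbf e_*^\top.$$

By (11), this matrix has Frobenius norm at most $2(1-\gamma)\delta_0\le\delta_0$.

Finally, approximate a general $\mu$ by designs with full support. Pass to a subsequence on which $j$ is constant and $y_j\in[-1,1]^{\mathcal X}$ converges. All three claims are closed conditions, so they hold in the limit. $\square$

### B.5 Proof of Theorem 5

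**Features.** Let $N=\lfloor(d-1)/8\rfloor$. By Hoeffding's inequality, a uniform word in $[8]^N$ agrees with a fixed word in more than $N/4$ positions with probability at most $e^{-N/32}$. Since $m\le e^{N/32}$, greedy selection gives $m$ words with pairwise agreement at most $N/4$. Their normalized one-hot encodings are unit vectors $u_i\in\mathbb R^{8N}$ with $0\le g_{ij}\le1/4\le\gamma^2$ for $i\ne j$.

**Instances.** Let $\mathcal X=[m]\cup\{\bot\}$, with $\phi(i)=u_i$ and $\phi(\bot)=0$. Policy $\pi_j$ plays $j$ in the states $s_0$ and $j$, and plays $\bot$ in state $\bot$. In state $i\ne j$, it plays $j$ with probability $g_{ij}/\gamma^2$ and $\bot$ otherwise. The linear function $f_j=\phi^\top u_j$ then satisfies

$$(f_j-\gamma^2P_jf_j)(x)=(1-\gamma^2)\,\mathbf 1\{x=j\}.$$

Apply Appendix B.3. In $M_0$, all the $y_i$ vanish. In $M_j$, set $y_j(x)=\eta\,\mathbf 1\{x=j\}$ with $\eta=9\varepsilon/H\le1/2$, and let the others vanish. By (10), all policies are realizable in every instance. The return of $\pi_j$ is $0$ in $M_0$. In $M_j$ it is

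$$\frac{\gamma\eta}{1-\gamma^2}\ge\frac{\eta H}3=3\varepsilon.$$

**Information.** The instances $M_0$ and $M_j$ differ only on queries with action $j$. Each such query contributes KL divergence $-\frac1{2H}\ln(1-\eta^2)\le\eta^2/H$. Let $n_j$ be the number of these queries.

The event $\widehat J(\pi_j)>3\varepsilon/2$ has probability at most $1/3$ in $M_0$ and at least $2/3$ in $M_j$. Pinsker's inequality and the chain rule give $\mathbb E_{M_0}[n_j]\,\eta^2/H\ge2/9$. Summing over $j$ yields

$$n\ge\frac{2mH^3}{729\,\varepsilon^2}\ge\frac{mH^3}{365\,\varepsilon^2}.\qquad\square$$

## C Technical Tools

**Lemma 2 (Kiefer and Wolfowitz, 1960).** *For every finite set of vectors spanning $\mathbb R^d$, there is a distribution $\nu_G$ on the set such that $\Sigma(\nu_G)$ is invertible and $v^\top\Sigma(\nu_G)^{-1}v\le d$ for every $v$ in the set.*

**Lemma 3 (Pólya, 1928).** *If $F$ is a monic real polynomial of degree $d\ge1$ and $\eta>0$, then $\{t\in\mathbb R:|F(t)|\le2\eta^d\}$ has Lebesgue measure at most $4\eta$.*
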